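\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{PMC-RL}}

\title{\LARGE\bf The Minimax Cost of Safety against an Adversary\\ That Is Neither Controlled nor Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that shares its environment with other actors must earn reward and respect safety constraints whatever those actors do. Ganguly, Pandit and Ghosh model this by dynamics $s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h$ with an adversarial action $\bar a_h$, but their learner both chooses and observes $\bar a_h$. We determine the cost of learning when it can do \textbf{neither}.

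With finitely many states and one constraint, the minimax regret plus violation against the best robustly safe policy, taken over all adversary action sets, is $\widetilde\Theta(T^{3/5})$. The unconstrained rate is $\widetilde\Theta(\sqrt T)$, so \textbf{one safety constraint changes the exponent}. For Lipschitz dynamics in $\mathbb R^p$ with Gaussian noise and $m\le2$ constraints, the optimal exponent is $(2p+m+2)/(2p+m+4)$.

These rates are attained by Pareto-Menu Constrained RL (\alg). Its bounds are polynomial in the horizon and need neither a calibrated model nor Slater's condition. Under Slater's condition it has zero total violation at the same regret rate. The results are statistical: the algorithm is explicit but not computationally efficient.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is increasingly used where other decision makers also move the state. A safety requirement is then meaningful only if it survives their worst behavior. Ganguly, Pandit and Ghosh \cite{source} therefore posed the problem
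\begin{equation}\label{eq:opt}
J^*=\sup_{\pi\in\Pi}\inf_{\bar\pi}J_r(\pi,\bar\pi)\quad\text{s.t.}\quad\inf_{\bar\pi}J_u(\pi,\bar\pi)\ge b,
\end{equation}
where $\bar\pi$ is an adversarial policy and $J_r,J_u$ are the expected reward and utility. They observed that the two infima are generally attained by different adversaries. Their algorithm, \texttt{RHC-UCRL}, selects the policies of both players and fits a model to both players' actions.

This is possible in a simulator, but not in deployment. A car learning to merge into traffic cannot tell other drivers what to do, cannot read their controls, and has no list of their possible maneuvers. It sees only the consequences. We ask: \emph{how fast can such an agent reach the performance promised by \eqref{eq:opt}?}

The evidence points to $\sqrt T$ regret over $T$ episodes. This is the rate with constraints and no adversary \cite{efroni}. It is also the rate with a hidden adversary and no constraints, however many actions the adversary has \cite{liu}. We show that the combination is strictly harder, and find its exact exponent.

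The reason lies in the two adversaries of \eqref{eq:opt}. From each state, the pairs (worst-case reward, worst-case utility) that can be guaranteed form a convex set. A safe policy may need many points of its Pareto frontier, because the adversary decides how much utility is still owed. About $\eps^{-1/2}$ points describe the frontier to accuracy $\eps$. The adversary can force the agent to learn that many points separately, and the agent need not learn more. Balancing $\sqrt{T\eps^{-1/2}}$ against $\eps T$ gives $T^{3/5}$.

\textbf{Main Contributions.}
\begin{enumerate}
\item We give an algorithm, \alg, whose regret and violation have the exponents in Table~\ref{tab} against any hidden adaptive adversary (Theorem~\ref{thm:upper}). The violation bound holds on every window of episodes. Under Slater's condition the total violation can be made zero (Corollary~\ref{cor:zero}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). They hold with horizon three and a constant Slater margin, even when the adversary is oblivious and visible.
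\item We identify the role of memory. With finitely many states and one constraint, the minimax rate against policies with $M$ memory states is $\widetilde\Theta(\min\{\sqrt{MT},T^{3/5}\})$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Minimax exponent of $T$ for regret plus violation. The upper bound for the entry $1/2$ is due to \cite{liu}.}\label{tab}
\begin{tabular}{lcc}
\toprule
Constraints & Finite states & Lipschitz dynamics in $\mathbb R^p$\\
\midrule
none & $1/2$ & $(p+1)/(p+2)$\\
one & $3/5$ & $(2p+3)/(2p+5)$\\
two & $2/3$ & $(p+2)/(p+3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}
\textbf{CMDP}: Finite constrained MDPs (CMDPs) admit $\widetilde O(\sqrt T)$ regret and violation \cite{efroni}. Our multiplier is a virtual queue \cite{neely}. Letting its scale grow geometrically, in order to avoid Slater's condition, is in the spirit of \cite{sinha}.

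\textbf{Unconstrained Markov games}: Like \cite{source}, the algorithm of \cite{curi} controls the adversary. Against a hidden opponent, \cite{tian} obtained $\widetilde O(T^{2/3})$ regret relative to the value of the game. The rate $\widetilde O(\sqrt T)$ was reached for robust MDPs in \cite{appel} and for simultaneous moves in \cite{liu}. Our inner learner adapts the method of \cite{liu}, which weights candidate value tables and reweights them at each state through a backward min--max problem.

\textbf{Vector payoffs}: Steering an average payoff by solving scalar games goes back to Blackwell \cite{blackwell}. See \cite{mannor,amani} for constrained optimization in known repeated games. For unknown finite Markov games, \cite{yu} obtains cumulative error of order $\sqrt{|\bar{\mathcal A}|T}$ when the opponent's actions are observed and lie in a finite set $\bar{\mathcal A}$. Our upper bounds need neither condition.

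\textbf{Robust CMDP}: Markov policies can be suboptimal \cite{ganguly}, and optimizing over them is NP-hard in general \cite{kitamura}. The sample complexity bound of \cite{ganguly} uses a generative model and compares only with policies that meet the constraint on every trajectory. We compare with the full optimum of \eqref{eq:opt}. Recursions on Pareto sets are standard for planning in known games \cite{chen}.

\section{Problem Formulation}
An episode has $H$ steps and starts at a fixed state $s_1$ of a standard Borel space $\mathcal S$. The agent has a finite set $\mathcal A$ of $A$ actions. The adversary's action set $\bar{\mathcal A}$ is finite or countable. At step $h$ the agent receives
\[
g_h(s,a,\bar a)=\big(r_h(s,a,\bar a),u_h(s,a,\bar a)\big)\in[0,1]^{1+m},
\]
and the next state is drawn from $P_h(\cdot|s,a,\bar a)$. The agent does not know $g$, $P$ or $\bar{\mathcal A}$. All functions and selection rules are measurable.

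A policy maps each history $\tau=(s_1,a_1,\bar a_1,\dots,s_h)$ to a distribution over actions. In \eqref{eq:opt}, $b\in[0,H]^m$ is known, and each coordinate has its own infimum over all adversarial policies. Unless stated otherwise, $\Pi$ contains all policies. We assume that $\Pi$ contains a feasible policy.

\begin{assumption}\label{as}
There is a known measure $\nu$ of finite mass $C$ such that $P_h(\cdot|s,a,\bar a)\le\nu$ for all $h,s,a,\bar a$. For each $\eps\in(0,1]$ there is a known partition of $\mathcal S$ into $S_\eps$ cells. At most one is a \emph{tail} cell; it omits $s_1$ and has $\nu$-measure at most $\eps$. When $s$ moves within any other cell, $g_h(s,a,\bar a)$ changes by at most $\eps$ in each coordinate, and $P_h(\cdot|s,a,\bar a)$ changes by at most $\eps$ in total variation.
\end{assumption}

We study two models that satisfy this assumption.

\emph{Finite model ($p=0$).} There are $S$ states. Take counting measure and singleton cells, so that $C=S_\eps=S$.

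\emph{Gaussian model ($p\ge1$).} Here $\mathcal S=\mathbb R^p$ and
\[
s_{h+1}=f_h(s_h,a_h,\bar a_h)+\omega_h,\qquad\omega_h\sim\mathcal N(0,I_p).
\]
We assume $\|f_h\|_\infty\le f_{\max}$ and that $f_h,g_h$ are Lipschitz in $s$, with known constants. Nothing else is assumed about their dependence on $\bar a$. Let the density of $\nu$ be the pointwise maximum of the densities of $\mathcal N(y,I_p)$ over $\|y\|_\infty\le f_{\max}$. Then $C\le(1+f_{\max})^p$. Cut a box of radius $O(\sqrt{\log(e/\eps)})$ into cubes of side $\Theta(\eps)$, and let its complement be the tail. This gives $S_\eps=\widetilde O(\eps^{-p})$.

\paragraph{Learning Protocol} The agent announces a policy $\pi_t$ before episode $t$. The adversary chooses each $\bar a_h$ knowing the game, the algorithm, $\pi_t$ and the entire past, but not the simultaneous draw $a_h$. The agent observes only states, its own actions and its payoffs. We write $\hat g_t=(\hat r_t,\hat u_t)$ for the total payoff received in episode $t$.

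\textbf{Difficulty of a Moving Multiplier}: In actual play, one adversary generates both reward and utility. The agent can therefore play the scalar game with payoff $r+\ip{\lambda}{u}$ and adjust $\lambda$ over time. However, whenever $\lambda$ moves, the adversary may switch to actions it has never used. The value of the scalar game is Lipschitz in $\lambda$ but need not be convex. Learning it separately at $1/\eps$ multipliers suggests only the rate $T^{2/3}$.

\textbf{Separate Adversaries Give Convexity}: The dual function of \eqref{eq:opt} keeps the adversaries separate, so it is a supremum of affine functions of $\lambda$. It need not equal the value of the scalar game. It does satisfy that game's Bellman \emph{inequality}, and our learner needs no more.

\section{The Pareto-Menu Constrained RL Algorithm}
Fix $\eps$ and its partition. Cells carry their step as a label. We write $[s]$ for the cell of $s$, and $z_1=[s_1]$ for the only cell used at step $1$. Functions of cells vanish at step $H+1$. A \emph{direction} is a vector $\alpha\in\mathbb R_+^{1+m}$ with $\|\alpha\|_1\le1$.

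\subsection{Guarantee Vectors and Menus}
For a policy $\pi$ and a history $\tau$ ending in $s$ at step $h$, define for $k=0,\dots,m$
\begin{multline}\label{eq:w}
w^\pi_k(\tau)=\inf_{\bar a}\sum_a\pi(a|\tau)\Big[g_{h,k}(s,a,\bar a)\\
+\int w^\pi_k(\tau,a,\bar a,s')\,P_h(ds'|s,a,\bar a)\Big],
\end{multline}
with $w^\pi=0$ at step $H+1$. By backward induction, $w^\pi(s_1)$ lists the worst-case values that appear in \eqref{eq:opt}. Let $\mathcal K^\pi(z)$ be the closed convex hull of the pairs $(\pi(\cdot|\tau),w^\pi(\tau))$ over histories ending in $z$, and set
\[
F^\pi_\alpha(z)=\max_{(x,w)\in\mathcal K^\pi(z)}\ip{\alpha}{w}.
\]
We say that $\pi$ has \emph{width at most $M$} (at scale $\eps$) if each non-tail cell $z$ has $M$ pairs in $\mathcal K^\pi(z)$ such that, for every direction $\alpha$, one of them satisfies $\ip{\alpha}{w}\ge F^\pi_\alpha(z)-H\eps$. Lemma~\ref{lem:width} shows that every policy has width $O(\eps^{-m/2})$.

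A \emph{candidate} $\theta$ assigns to each cell at each step $h$ a menu of $M$ pairs $(x,w)$. The entries of $x\in\Delta(\mathcal A)$ are multiples of $1/\lceil A/\eps\rceil$, and those of $w\in[0,H-h+1]^{1+m}$ are multiples of $\eps$. Given $\alpha$, the candidate selects from the menu of $z$ the first pair that maximizes $\ip{\alpha}{w}$. It then proposes
\begin{equation}\label{eq:cand}
x_\theta(\cdot|z)=x,\quad v_\theta(z)=\big[\ip{\alpha}{w}-5H\eps(H-h+1)\big]_+.
\end{equation}
Let $\Theta$ be the set of candidates. For $\delta\in(0,1)$, define
\begin{align*}
\ell&=HS_\eps M(A+m+1)\log(3AH/\eps)+\log(2T/\delta),\\
\Gamma_0&=7H^2\big(\sqrt{ACT\ell}+\eps T\big),\qquad\Gamma=(1+\sqrt m)\Gamma_0,\\
\beta&=H^{-1}\min\big\{1,\sqrt{\ell/(ACT)}\big\}.
\end{align*}
Counting grid points gives $\ell\ge\log(2T|\Theta|/\delta)$.

\subsection{The PMC-RL Algorithm}
The algorithm keeps positive weights $W_\theta$. Let $\E_\mu$ denote the average over $\theta$ under the normalized weights.

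\emph{Planning.} At a cell $z$, a vector $c\in\mathbb R_+^\Theta$ with $\E_\mu c_\theta=1$ defines
\[
\pi_c(a)=\E_\mu[c_\theta x_\theta(a|z)],\quad
\chi(c)=\sum_a\frac{\E_\mu[(c_\theta x_\theta(a|z))^2]}{\pi_c(a)},
\]
where $0/0=0$. Let $\hat P=(\hat P_a)_{a\in\mathcal A}$ range over families of distributions on the next cell with $\hat P_a(z')\le\nu(z')$. Backward in $h$, set
\begin{align}
L_z(c,\hat P)={}&\E_\mu\Big[c_\theta\sum_{a,z'}x_\theta(a|z)\hat P_a(z')\big(v_\theta(z')+\Phi(z')\big)\Big]\nonumber\\
&-\E_\mu[c_\theta v_\theta(z)]+3\beta H^2\chi(c),\nonumber\\
\Phi(z)={}&\min_c\max_{\hat P}L_z(c,\hat P).\label{eq:plan}
\end{align}
Let $c(z)$ be a minimizer. The agent plays $\pi_t(\cdot|z)=\pi_{c(z)}$.

\emph{Updating.} Write $z_h=[s_h]$ for the visited cells and $g_h$ for the observed payoffs. For $h=1,\dots,H$, put
\begin{align*}
\rho_{\theta,h}(a)&=c_\theta(z_h)x_\theta(a|z_h)/\pi_t(a|z_h),\\
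\zeta_{\theta,h}&=\beta\rho_{\theta,h}(a_h)\big(\ip{\alpha}{g_h}+v_\theta(z_{h+1})-v_\theta(z_h)\big),\\
Y_{\theta,h}&=\beta^2H^2\textstyle\sum_a\pi_t(a|z_h)\rho_{\theta,h}(a)^2,\\
X_{\theta,h}&=(1+Y_{\theta,h})/(1-\zeta_{\theta,h}+\zeta_{\theta,h}^2).
\end{align*}
Also let $X_{\theta,0}=\exp\{\beta(v_\theta(z_1)-\ip{\alpha}{\hat g_t})\}$, and update
\begin{equation}\label{eq:update}
W_\theta\leftarrow W_\theta\cdot\frac1{H+1}\sum_{h=0}^HX_{\theta,h}.
\end{equation}
The factor $X_{\theta,0}$ favors candidates that promised more than the agent received. The other factors test whether those promises are consistent with the observed transitions.

\begin{algorithm}
\caption{\alg}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $T,b,\eps,M,\delta$
\State $j\gets0$, $Q\gets0\in\mathbb R^m$, $W_\theta\gets1/|\Theta|$
\For{$t=1,\dots,T$}
\State $\lambda_t\gets2^jQ/(12\Gamma)$, \ $\alpha_t\gets(1,\lambda_t)/(1+2^j\sqrt m)$
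\State Compute $\pi_t$ from \eqref{eq:cand} and \eqref{eq:plan} with $\alpha=\alpha_t$
\State Play $\pi_t$ and update the weights by \eqref{eq:update}
\State $Q\gets[Q+b-\hat u_t]_+$
\If{$\|Q\|_2\ge12\Gamma$} \Comment{phase $j$ is complete}
\State $j\gets j+1$, $Q\gets0$, $W_\theta\gets1/|\Theta|$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
We measure regret against \eqref{eq:opt}, and violation on the worst window:
\[
R_T=\sum_{t=1}^T(J^*-\hat r_t),\qquad
V_T=\max_{k,I}\Big[\sum_{t\in I}(b_k-\hat u_{t,k})\Big]_+.
\]
Here $I$ ranges over intervals of episodes, and maxima over constraints are zero if $m=0$. Surplus may offset deficit within a window. Some such allowance is necessary: against a hidden adversary, the cancellation-free violation of \cite{source} can be forced to grow linearly (Proposition~\ref{prop:cancel}). Let
\[
e(p,m)=\frac{2p+m+2}{2p+m+4}.
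\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as} hold, and let every policy in $\Pi$ have width at most $M$ at scale $\eps$. Against any adversary, with probability at least $1-\delta$, \alg{} satisfies
\[
R_T\le2\Gamma+1,\qquad V_T\le\bar V:=13\,\Gamma\log_2(2T).
\]
In particular, in the finite and Gaussian models, with $\Pi$ the class of all policies, a suitable choice of $\eps$ and $M$ gives
\[
R_T,\ V_T\le\widetilde O\big(T^{e(p,m)}\big).
\]
\end{theorem}

For $S$ states and one constraint, the bound is $\widetilde O(H^{12/5}(SA)^{4/5}T^{3/5})$.

A policy has \emph{$M$ memory states} if it acts on $(h,s_h)$ and an $M$-valued register. The register is updated deterministically from its previous value and the latest transition. In the finite model such policies have width at most $M$, so $\eps=1/T$ gives the bound $\widetilde O(H^{5/2}SA\sqrt{MT})$. Markov policies are the case $M=1$.

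\begin{corollary}[Zero violation]\label{cor:zero}
Let $\Pi$ contain all policies, and suppose that some policy guarantees utility $b_k+\gamma$ for every $k$, where $\gamma\ge\bar V/T$. Run \alg{} with thresholds $b_k+\bar V/T$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\hat u_t\ge Tb\quad\text{and}\quad R_T\le2\Gamma+1+H\bar V/\gamma.
\]
\end{corollary}

\begin{theorem}\label{thm:lower}
Let $p\ge0$, $m\in\{0,1,2\}$ and $T\ge2$. For every learner there are a game in the corresponding model and a fixed sequence of adversary actions such that
\begin{equation}\label{eq:lower}
\E R_T+\max_k\Big[\E\sum_{t=1}^T(b_k-\hat u_{t,k})\Big]_+\ge\frac{c_p\,T^{e(p,m)}}{\Lambda}.
\end{equation}
Here $c_p>0$ depends only on $p$, and $\Lambda=1$ for $m\le1$, while $\Lambda=\log^2T$ for $m=2$.

The game has $H=3$, $A=2^{m+1}$ and Slater margin $1/4$. It has two states if $p=0$. Otherwise $f_{\max}\le1$ and its Lipschitz constants are at most $5$. The bound holds even if the learner knows $g$ and $\bar{\mathcal A}$ and observes the adversary's actions.

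If $p=0$, $m=1$ and $\Pi$ consists of the policies with $M$ memory states, then \eqref{eq:lower} holds with right side $c_0\min\{\sqrt{MT},T^{3/5}\}$.
\end{theorem}

Taking $\delta=1/T$, the two theorems establish Table~\ref{tab} up to logarithmic factors. They also show that the rate in Corollary~\ref{cor:zero} is optimal for $m\le2$. Thus each of the first two constraints costs as much as half a state dimension. Proofs are in the Appendix.

In the lower bound, the adversary sets a price for utility and hides a fresh learning problem behind each price. The learner might hope to recover its losses by buying utility when it is cheap. To prevent this, the price follows a martingale that keeps visiting new values. It plays a role like that of the posterior martingale in games with incomplete information \cite{aumann}. For $p=0$ and $m=1$, the construction uses about $T^{1/5}$ adversary actions, which is consistent with \cite{yu}.

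Theorem~\ref{thm:upper} does not contain the theorem of \cite{source}. That result allows continuous agent actions and general sub-Gaussian noise, and it benefits from smoother model classes. In exchange, it needs a calibrated model and control of the adversary, and its bounds are exponential in $H$.

\section{Conclusions and Future Work}
We have determined the minimax rate for learning the robustly safe optimum \eqref{eq:opt} against an adversary that is neither controlled nor observed. With one constraint and finitely many states it is $T^{3/5}$, and the excess over $\sqrt T$ is the cost of learning a convex frontier.

Two questions remain open. For $m\ge3$, Theorem~\ref{thm:upper} holds but we have no matching lower bound. A bounded martingale can take only about $1/\eps$ steps of length $\sqrt\eps$, so our construction gains nothing beyond $m=2$. Also, \alg{} enumerates exponentially many candidates, and we do not know whether its rate can be attained in polynomial time.

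\begin{thebibliography}{99}
\bibitem{source} S.~Ganguly, K.~Pandit and A.~Ghosh, ``Optimistic policy learning under pessimistic adversaries with regret and violation guarantees,'' arXiv:2604.14243, 2026.
\bibitem{efroni} Y.~Efroni, S.~Mannor and M.~Pirotta, ``Exploration-exploitation in constrained MDPs,'' arXiv:2003.02189, 2020.
\bibitem{liu} J.~Liu, H.~Luo, L.~J.~Ratliff and Z.~Zhang, ``Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games,'' arXiv:2611.01649, 2026.
\bibitem{neely} M.~J.~Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{sinha} A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' \emph{NeurIPS}, 2024.
\bibitem{curi} S.~Curi, I.~Bogunovic and A.~Krause, ``Combining pessimism with optimism for robust and efficient model-based deep reinforcement learning,'' \emph{ICML}, 2021.
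\bibitem{tian} Y.~Tian, Y.~Wang, T.~Yu and S.~Sra, ``Online learning in unknown Markov games,'' \emph{ICML}, 2021.
\bibitem{appel} A.~Appel and V.~Kosoy, ``Regret bounds for robust online decision making,'' \emph{COLT}, 2025.
\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
\bibitem{mannor} S.~Mannor, J.~N.~Tsitsiklis and J.~Y.~Yu, ``Online learning with sample path constraints,'' \emph{JMLR}, vol.~10, 2009.
\bibitem{amani} A.~AmaniHamedani and N.~Walton, ``Optimization subject to approachability,'' arXiv:2612.28776, 2026.
\bibitem{yu} T.~Yu, Y.~Tian, J.~Zhang and S.~Sra, ``Provably efficient algorithms for multi-objective competitive RL,'' \emph{ICML}, 2021.
\bibitem{ganguly} S.~Ganguly and A.~Ghosh, ``Provably efficient sample complexity for robust constrained MDP,'' arXiv:2511.07486, 2025.
\bibitem{kitamura} T.~Kitamura, A.~Ghosh, A.~Ayoub, T.~D.~Chu and C.~Szepesv\'ari, ``Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions,'' arXiv:2604.21177, 2026.
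\bibitem{chen} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis and C.~Wiltsche, ``On stochastic games with multiple objectives,'' \emph{MFCS}, 2013.
\bibitem{aumann} R.~J.~Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{dudley} R.~M.~Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.
\bibitem{bronshtein} E.~M.~Bronshtein and L.~D.~Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, 1975.
\bibitem{xie} T.~Xie, D.~J.~Foster, Y.~Bai, N.~Jiang and S.~M.~Kakade, ``The role of coverage in online reinforcement learning,'' \emph{ICLR}, 2023.
\bibitem{rigollet} P.~Rigollet and A.~Zeevi, ``Nonparametric bandits with covariates,'' \emph{COLT}, 2010.
\end{thebibliography}

\onecolumn
\appendix
\section{Proofs}

\begin{lemma}\label{lem:width}
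Every policy has width at most $\kappa_m\eps^{-m/2}$, where $\kappa_m$ depends only on $m$. In the finite model, a policy with $M$ memory states has width at most $M$.
\end{lemma}
\begin{proof}
The first claim is the classical approximation of convex bodies \cite{dudley,bronshtein}, whose proof we recall. Let $K=\{w/H:(x,w)\in\mathcal K^\pi(z)\}$. This is a compact convex subset of the ball of radius $R=\sqrt{m+1}$. Take a $\sqrt\eps$-net of the sphere of radius $2R$ with at most $\kappa_m\eps^{-m/2}$ points, and project these points onto $K$.

Given $w\in K$ and a Euclidean unit vector $\alpha$, choose $t\ge R$ so that $y=w+t\alpha$ lies on the sphere. Let $y'$ be a net point within $\sqrt\eps$ of $y$, and let $w'$ be its projection. Since $\ip{y'-w'}{w-w'}\le0$,
\[
t\ip{\alpha}{w-w'}=\ip{y-w}{w-w'}\le\ip{y-y'}{w-w'}-\|w-w'\|_2^2\le\eps/4.
\]
Now $t\ge1$, and directions have Euclidean norm at most one. Lifting the projected points back to $\mathcal K^\pi(z)$ therefore gives the required pairs.

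For the second claim, backward induction in \eqref{eq:w} shows that $(\pi(\cdot|\tau),w^\pi(\tau))$ depends only on the step, the state and the register. So $\mathcal K^\pi(z)$ is the convex hull of at most $M$ pairs.
\end{proof}

The next lemma converts one history-dependent policy into Markov proposals for all scalar games at once. For $s$ at step $h$, write
\[
\mathcal B_{s,\bar a}(x,\phi)=\sum_ax(a)\Big[\ip{\alpha}{g_h(s,a,\bar a)}+\int\phi([s'])\,P_h(ds'|s,a,\bar a)\Big].
\]

\begin{lemma}\label{lem:sound}
If $\pi$ has width at most $M$, there is a candidate $\theta$ such that, for every direction $\alpha$ and all $h,s,\bar a$,
\begin{align}
v_\theta([s])&\le\mathcal B_{s,\bar a}\big(x_\theta(\cdot|[s]),v_\theta\big),\label{eq:sound}\\
v_\theta(z_1)&\ge\ip{\alpha}{w^\pi(s_1)}-7H^2\eps.\label{eq:promise}
\end{align}
\end{lemma}
\begin{proof}
At each non-tail cell, take the pairs $(x,w)$ from the definition of width. Round them to grid pairs $(\hat x,\hat w)$ with $\|x-\hat x\|_1\le\eps$ and $0\le w_k-\hat w_k\le\eps$. At tail cells, use pairs with $\hat w=0$. Fix $\alpha$ and write $F=F^\pi_\alpha$. By \eqref{eq:cand}, every cell $z$ at step $h$ satisfies
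\begin{equation}\label{eq:vF}
v_\theta(z)\ge F(z)-2H\eps-5H\eps(H-h+1)-H\,\mathbf 1\{z\text{ is the tail}\}.
\end{equation}
This gives \eqref{eq:promise}. Since $\mathcal B\ge0$, inequality \eqref{eq:sound} is trivial at tail cells.

Now let $s$ lie in a non-tail cell $z$, and fix $\bar a$. Consider a history $\tau$ ending at some $\tilde s\in z$. Bound each of the $m+1$ infima in \eqref{eq:w} by its value at this same $\bar a$, multiply by $\alpha_k\ge0$, and add. Every history $\tau'$ ending at $s'$ has $\ip{\alpha}{w^\pi(\tau')}\le F([s'])$, so
\[
\ip{\alpha}{w^\pi(\tau)}\le\mathcal B_{\tilde s,\bar a}(\pi(\cdot|\tau),F)\le\mathcal B_{s,\bar a}(\pi(\cdot|\tau),F)+H\eps.
\]
The last step uses Assumption~\ref{as} and the bound $0\le F\le H-1$ at step $h+1$. Both ends are affine in the pair $(\pi(\cdot|\tau),w^\pi(\tau))$. Hence
\begin{equation}\label{eq:hull}
\ip{\alpha}{w}\le\mathcal B_{s,\bar a}(x,F)+H\eps\qquad\text{for all }(x,w)\in\mathcal K^\pi(z).
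\end{equation}
Let $(\hat x,\hat w)$ be the pair that $\theta$ selects at $z$, and let $(x,w)$ be its unrounded version. Then
\begin{align*}
\mathcal B_{s,\bar a}(\hat x,v_\theta)&\ge\mathcal B_{s,\bar a}(x,v_\theta)-H\eps\\
&\ge\mathcal B_{s,\bar a}(x,F)-4H\eps-5H\eps(H-h)\\
&\ge\ip{\alpha}{\hat w}-5H\eps(H-h+1).
\end{align*}
The first inequality holds because each bracket in $\mathcal B$ lies in $[0,H]$. The second is \eqref{eq:vF} at step $h+1$, where the tail has probability at most $\eps$. The third follows from \eqref{eq:hull} and $\hat w\le w$. Together with $\mathcal B\ge0$, this proves \eqref{eq:sound}.
\end{proof}

The following lemma is the analogue of the drift bound in \cite{liu}. It depends on the coverage constant $C$ (compare \cite{xie}) instead of the number of cells. This is needed for the sharp exponent when $p\ge1$.

\begin{lemma}\label{lem:flow}
For all positive weights and every direction, $\E_\mu v_\theta(z_1)+\Phi(z_1)\le3\beta H^3AC$.
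\end{lemma}
\begin{proof}
Each term of $\chi$ is quadratic-over-linear, hence convex. It is at most $\max_\theta c_\theta x_\theta(a|z)$, so it is also continuous where its denominator vanishes. Thus $L_z$ is continuous, convex in $c$ and affine in $\hat P$, on nonempty compact convex domains. By the minimax theorem there is $\hat P^z$ such that $\Phi(z)\le L_z(c,\hat P^z)$ for every admissible $c$.

Consider the MDP on cells with transitions $(\hat P^z)_z$, started at $z_1$. Let $d_\theta(z)$ be the probability that the policy $x_\theta$ visits $z$, and let $d(z)=\E_\mu d_\theta(z)$. If $d(z)>0$, take $c_\theta=d_\theta(z)/d(z)$. For this choice,
\[
d(z)\chi(c)=\sum_a\frac{\E_\mu[(d_\theta(z)x_\theta(a|z))^2]}{\E_\mu[d_\theta(z)x_\theta(a|z)]}\le A\max_\theta d_\theta(z).
\]
Multiplying $\Phi(z)\le L_z(c,\hat P^z)$ by $d(z)$ gives
\[
\E_\mu\big[d_\theta(z)(v_\theta(z)+\Phi(z))\big]\le\E_\mu\Big[\sum_{a,z'}d_\theta(z)x_\theta(a|z)\hat P^z_a(z')(v_\theta(z')+\Phi(z'))\Big]+3\beta H^2A\max_\theta d_\theta(z).
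\]
This also holds when $d(z)=0$, since then every $d_\theta(z)$ vanishes.

Let $\Psi_h$ be the sum of the left side over the cells at step $h$. The first term on the right sums to $\Psi_{h+1}$. For $h\ge2$ we have $d_\theta(z)\le\nu(z)$, so $\sum_z\max_\theta d_\theta(z)\le C$. For $h=1$ this sum is $1\le C$. Therefore $\Psi_h\le\Psi_{h+1}+3\beta H^2AC$. Finally, $\Psi_{H+1}=0$ and $\Psi_1=\E_\mu v_\theta(z_1)+\Phi(z_1)$.
\end{proof}

\begin{lemma}\label{lem:primal}
Let $\pi$ have width at most $M$. Conditionally on the start of a phase, with probability at least $1-\delta/T$, every initial segment $I$ of that phase satisfies
\[
\sum_{t\in I}\ip{\alpha_t}{w^\pi(s_1)-\hat g_t}\le\Gamma_0.
\]
\end{lemma}
\begin{proof}
At the start of each episode $\|Q\|_2<12\Gamma$, so $\|\lambda_t\|_1\le2^j\sqrt m$ and $\alpha_t$ is a direction. If $\ell>ACT$, then $\Gamma_0\ge HT$ and there is nothing to prove. Assume otherwise, and put $\delta'=\delta/(2T)$.

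Within an episode, let $\E_h$ denote expectation given everything up to and including $s_h$ and $\bar a_h$. Under this conditioning $a_h\sim\pi_t(\cdot|z_h)$, and $Y_{\theta,h}$ is determined. Since $|\ip{\alpha}{g_h}+v_\theta(z_{h+1})-v_\theta(z_h)|\le H$, we have
\begin{equation}\label{eq:moments}
\E_h\zeta_{\theta,h}=\beta c_\theta(z_h)\big[\mathcal B_{s_h,\bar a_h}(x_\theta(\cdot|z_h),v_\theta)-v_\theta(z_h)\big],\qquad\E_h\zeta_{\theta,h}^2\le Y_{\theta,h}.
\end{equation}

\emph{Step 1: the total weight grows slowly.} For every real $\zeta$, we have $1-\zeta+\zeta^2\ge3/4$ and $(1-\zeta+\zeta^2)(1+\zeta+\zeta^2)\ge1$. Thus $X_{\theta,h}\le1+\zeta_{\theta,h}+\zeta_{\theta,h}^2+\frac43Y_{\theta,h}$, and
\[
\E_hX_{\theta,h}-1\le\E_h\zeta_{\theta,h}+3Y_{\theta,h}.
\]
Let $\hat P_a$ be the true law of $z_{h+1}$ given $(s_h,a,\bar a_h)$. By Assumption~\ref{as}, it is admissible in \eqref{eq:plan}. Average the last display over $\mu$, using $\E_\mu[c_\theta(z_h)x_\theta(a|z_h)]=\pi_t(a|z_h)$ and $\E_\mu Y_{\theta,h}=\beta^2H^2\chi(c(z_h))$. This gives
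\begin{align*}
\E_\mu\E_hX_{\theta,h}-1&\le\beta\,\E_h\big[\ip{\alpha}{g_h}+L_{z_h}(c(z_h),\hat P)-\Phi(z_{h+1})\big]\\
&\le\beta\,\E_h\big[\ip{\alpha}{g_h}+\Phi(z_h)-\Phi(z_{h+1})\big].
\end{align*}
Because $\beta H\le1$, we also have $X_{\theta,0}-1\le\beta(v_\theta(z_1)-\ip{\alpha}{\hat g_t})+\beta^2H^2$.

Add these bounds and take expectations given the start of the episode. The payoffs cancel and $\Phi$ telescopes. By Lemma~\ref{lem:flow},
\[
\E\,\E_\mu\sum_{h=0}^H(X_{\theta,h}-1)\le\beta\big(\E_\mu v_\theta(z_1)+\Phi(z_1)\big)+\beta^2H^2\le4\beta^2H^3AC.
\]
Let $Z_n$ be the total weight after $n$ episodes of the phase, before any reset. Then $Z_n\exp\{-4\beta^2H^3ACn/(H+1)\}$, stopped at the end of the phase, is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:total}
(H+1)\log Z_n\le(H+1)\log(1/\delta')+4\beta^2H^3ACT\qquad\text{for all }n.
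\end{equation}

\emph{Step 2: a sound candidate passes its tests.} Let $\theta$ be the candidate of Lemma~\ref{lem:sound}. By \eqref{eq:sound} and \eqref{eq:moments}, $\E_h\zeta_{\theta,h}\ge0$, so
\[
\E_h\big[1/X_{\theta,h}\big]=\frac{1-\E_h\zeta_{\theta,h}+\E_h\zeta_{\theta,h}^2}{1+Y_{\theta,h}}\le1\qquad(h\ge1).
\]
By Ville's inequality again, with probability at least $1-\delta'$, the running product of the factors $X_{\theta,h}$ with $h\ge1$ never falls below $\delta'$ during the phase.

\emph{Step 3: comparison.} Work on both events, and let $I$ consist of the first $n$ episodes of the phase. We have $Z_n\ge W_\theta$, and the arithmetic mean in \eqref{eq:update} is at least the geometric mean. Hence
\[
(H+1)\log Z_n\ge-(H+1)\log|\Theta|+\beta\sum_{t\in I}\big(v_{\theta,t}(z_1)-\ip{\alpha_t}{\hat g_t}\big)-\log(1/\delta'),
\]
where $v_{\theta,t}$ is the proposal in direction $\alpha_t$. Combining this with \eqref{eq:total} and $\ell\ge\log(|\Theta|/\delta')$ gives
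\[
\sum_{t\in I}\big(v_{\theta,t}(z_1)-\ip{\alpha_t}{\hat g_t}\big)\le\frac{3H\ell}{\beta}+4\beta H^3ACT=7H^2\sqrt{ACT\ell}.
\]
Now apply \eqref{eq:promise}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Choose a feasible $\pi\in\Pi$ with $J:=w_0^\pi(s_1)\ge J^*-1/T$. At most $T$ phases are played. So, with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:primal} holds in all of them. We work on this event.

Let $I_j$ be the episodes of phase $j$, let $Q^{(j)}$ be its final queue before any reset, and put $D_j=\sum_{t\in I_j}(J-\hat r_t)$. Since $\pi$ is feasible and $\lambda_t\ge0$,
\[
D_j+\sum_{t\in I_j}\ip{\lambda_t}{b-\hat u_t}\le(1+2^j\sqrt m)\Gamma_0\le2^j\Gamma.
\]
In one episode, $\|Q\|_2^2$ increases by at most $2\ip{Q}{b-\hat u_t}+mH^2$. Also $mH^2T\le\Gamma^2$. Therefore
\[
\sum_{t\in I_j}\ip{\lambda_t}{b-\hat u_t}\ge\frac{2^j}{24\Gamma}\big(\|Q^{(j)}\|_2^2-\Gamma^2\big),
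\qquad\text{and so}\qquad
D_j\le2^j\Big(2\Gamma-\frac{\|Q^{(j)}\|_2^2}{24\Gamma}\Big).
\]
Thus every phase has $D_j\le2^{j+1}\Gamma$, and every complete phase has $D_j\le-2^{j+2}\Gamma$.

If only phase $0$ is played, then $\sum_jD_j\le2\Gamma$. If the last phase is $j\ge1$, then $D_{j-1}+D_j\le0$ and all earlier terms are negative. In both cases $R_T\le2\Gamma+1$.

A complete phase satisfies $2^{j+2}\Gamma\le-D_j\le HT$. Since $\Gamma\ge H$, there are at most $\log_2(2T)$ phases. On any window within a phase, $\sum_t(b_k-\hat u_{t,k})$ is at most the value of $Q_k$ at the end of the window, before any reset. This value is at most $12\Gamma+H\le13\Gamma$. Splitting a general window at phase boundaries gives $V_T\le\bar V$.

Finally, Lemma~\ref{lem:width} allows $M=\lceil\kappa_m\eps^{-m/2}\rceil$. In both models we then have $\Gamma=\widetilde O(\sqrt{T\eps^{-p-m/2}}+\eps T)$. Take $\eps=T^{-2/(2p+m+4)}$. The explicit bound for $p=0$, $m=1$ follows by taking $\eps=\min\{1,(HS^2A^2/T)^{2/5}\}$ instead. \hfill$\blacksquare$

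\subsection*{Proof of Corollary~\ref{cor:zero}}
Put $\eta=\bar V/(\gamma T)\le1$. Given a feasible $\pi$, toss a private coin before the episode. With probability $\eta$ follow the strictly feasible policy, and otherwise follow $\pi$. This mixture is equivalent to a history-dependent policy, which weights the two components by their posterior probabilities given its own past actions.

Against every adversary, the mixture has utilities at least $b_k+\bar V/T$ and reward at least $w_0^\pi(s_1)-H\eta$. So the tightened problem is feasible, and its value is at least $J^*-H\eta$. Apply Theorem~\ref{thm:upper} to the tightened problem, with the window $\{1,\dots,T\}$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: the games.} Fix an integer $L\ge1$ and $0<\eps\le1/(64L^2)$. An adversary action is a price vector
\[
q\in\bar{\mathcal A}=\Big\{\frac12+\frac{j}{4L}:\ j\in\mathbb Z,\ |j|<L\Big\}^m\subset\Big[\frac14,\frac34\Big]^m.
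\]
An agent action is a pair $(i,\sigma)\in\{0,1\}^m\times\{\pm1\}$, consisting of a purchase and a guess. Let $b=\mathbf 1$. With $q$ denoting the adversary's action at the step in question, set
\[
r_1=\frac{\|q\|_2^2}{4},\quad u_1=\mathbf 1-q,\qquad
r_2=\frac12+\frac{\|q\|_2^2}{4}-\frac{\ip{q}{i}}2,\quad u_2=i,\qquad u_3=0.
\]
For $m\le2$, all of these lie in $[0,1]$.

The state $s_2$ is independent of the past and may fall in one of several disjoint regions. Each pair of a price $q$ and a region $D$ has a secret sign $\sigma^*(q,D)$. At step $2$, a wrong guess at $s_2\in D$ causes the loss
\[
\xi=\psi(s_2)\,\mathbf 1\{\sigma\ne\sigma^*(q,D)\}\in[0,\eps],
\]
and $\xi=0$ outside the regions. We arrange that $r_3$ has conditional mean $1/2-\xi$, as follows.
\begin{itemize}
\item If $p=0$, the states are $\{0,1\}$ and $s_1=s_2=0$. There is one region, and $\psi=\eps$. We let $s_3\sim\mathrm{Bernoulli}(1/2-\xi)$ and $r_3(s)=s$.
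\item If $p\ge1$, we use the usual bump construction for bandits with covariates \cite{rigollet}. Let $f_1=f_3=0$, so that $s_2\sim\mathcal N(0,I_p)$. The regions are $\lfloor1/(4\eps)\rfloor^p$ disjoint open cubes of side $4\eps$ in $[0,1]^p$. On a cube $D$, put $\psi(s)=\min\{\eps,\mathrm{dist}(s,D^c)\}$. With $N$ the standard normal distribution function, let $f_2=\sqrt2\,N^{-1}(1/2-\xi)e_1$ and $r_3(s)=N(\ip{s}{e_1})$. The identity $\E N(y+\omega)=N(y/\sqrt2)$ for a standard normal $\omega$ gives the required mean.
\end{itemize}
The loss $\xi$ is $1$-Lipschitz in $s_2$, and $N^{-1}$ is $3$-Lipschitz on $[1/2-1/64,1/2]$. So $f_2$ is $5$-Lipschitz in $s_2$ and bounded by $1$.

In both cases the following hold.
\begin{itemize}
\item[(a)] Each region has probability at most $(2\eps)^p$.
\item[(b)] The event $\psi(s_2)=\eps$ has probability at least $20^{-p}$.
\item[(c)] The KL divergence between the laws of $s_3$ under a right and a wrong guess is at most $9\eps^2$, in either order.
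\end{itemize}
Facts (a) and (b) are trivial for $p=0$. For $p\ge1$, the Gaussian density on $[0,1]^p$ lies between $5^{-p}$ and $2^{-p}$, and the set $\{\psi=\eps\}$ has volume at least $4^{-p}$. For (c), the divergence is at most $\eps^2/(1/4-\eps^2)$ when $p=0$, and equals $N^{-1}(1/2-\psi(s_2))^2$ when $p\ge1$.

\emph{Step 2: $J^*\ge1$ for all signs.} Consider the policy that reads the first price $q$ from the utility $u_1$ it has received. It draws $i$ with mean $q$ and guesses $\sigma^*(q,D)$. Its expected utility is $\mathbf 1$. If the adversary plays $q'$ at step $2$, its conditional expected reward is at least
\[
1+\frac{\|q-q'\|_2^2}{4}-\eps\,\mathbf 1\{q\ne q'\}\ge1,
\]
because distinct prices are at least $1/(4L)$ apart. This policy uses $|\bar{\mathcal A}|$ memory states. Moreover, always choosing $i=\mathbf 1$ guarantees utility $5/4$ in each coordinate, which gives the Slater margin.

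\emph{Step 3: timing purchases does not help.} Draw the signs independently and uniformly. Let $(q_t)_{t\le T}$ be an $\bar{\mathcal A}$-valued martingale, drawn independently of the signs, the noise and the learner's randomness. The adversary plays $q_t$ throughout episode $t$. Let $i_t$, $\xi_t$ and $r_{3,t}$ be the purchase, the loss and the final reward of that episode. Then $b-\hat u_t=q_t-i_t$, and direct substitution gives
\[
1-\hat r_t+\tfrac12\ip{q_t}{b-\hat u_t}=\tfrac12-r_{3,t}.
\]
The right side has expectation $\E\xi_t$. Given everything through episode $t$, the increment $q_T-q_t$ has mean zero. So we may replace $q_t$ by $q_T$ in the expected inner product. Since $J^*\ge1$,
\begin{equation}\label{eq:price}
\E\Big[R_T+\frac12\Big\langle q_T,\sum_{t=1}^T(b-\hat u_t)\Big\rangle\Big]\ge\sum_{t=1}^T\E\xi_t.
\end{equation}
Hence, for some fixed signs and some fixed price path, the conditional expectation of the bracket is at least the right side of \eqref{eq:price}. Now $q_T\ge0$ and $\|q_T\|_1/2\le1$. For that game and path, the left side of \eqref{eq:lower} is therefore at least the right side of \eqref{eq:price}.

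\emph{Step 4: each new price causes losses.} Use $K\le T$ blocks of $n=\lfloor T/K\rfloor$ episodes. Keep the price constant within each block, and unchanged after the last one. Suppose that
\begin{equation}\label{eq:kl}
18\cdot2^p\,n\,\eps^{p+2}\le1.
\end{equation}
Condition on the price path. Take a block whose price $q$ has not appeared before, and a region $D$. Condition also on all signs except $\sigma^*(q,D)$.

This sign has no effect before the block. During the block it affects only the transition to $s_3$, and only when $s_2\in D$. By the chain rule, (a) and (c), the laws of the history through the block under its two values have KL divergence at most $9n(2\eps)^p\eps^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In each episode, $s_2$ is independent of the sign and of the earlier history. So, given any value of $s_2\in D$, the guess is wrong with probability at least $1/4$. Summing over regions and using (b),
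\begin{equation}\label{eq:range}
\sum_{t=1}^T\E\xi_t\ge\frac{20^{-p}}4\,\eps n\,\E K_{\rm new}\ge\frac{20^{-p}}8\,\eps T\,\frac{\E K_{\rm new}}K,
\end{equation}
where $K_{\rm new}$ is the number of distinct prices on the path.

\emph{Step 5: choosing the martingale.} Identify a price with its index in $\mathbb Z^m$, and start at $0$.

\emph{Case $m=0$.} Take $K=L=1$ and $\eps=T^{-1/(p+2)}/64$. Then \eqref{eq:kl} holds, and \eqref{eq:range} is of order $T^{(p+1)/(p+2)}$.

\emph{Case $m=1$.} Take $L=K$. Suppose the indices visited so far form the integer interval $[j_-,j_+]$, and the current index is $j$. Jump to $j_++1$ with probability $(j-j_-+1)/(j_+-j_-+2)$, and to $j_--1$ otherwise. The next index has mean $j$ and is always new. The visited set remains an interval, and after $K-1$ jumps it lies in $(-K,K)$. Thus $K_{\rm new}=K$.

Choose $K=\lceil T^{1/(2p+5)}\rceil$ and $\eps=1/(64K^2)$. Then $n\le K^{2p+4}$, so \eqref{eq:kl} holds. The bound \eqref{eq:range} is of order $T/K^2$, that is, of order $T^{(2p+3)/(2p+5)}$.

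For policies with $M$ memory states and $p=0$, choose instead
\[
K=\min\{\lceil M/2\rceil,\lfloor T^{1/5}\rfloor\},\qquad\eps=\sqrt{K/T}/64.
\]
Then $\eps\le1/(64K^2)$ and \eqref{eq:kl} holds. The policy of Step~2 uses $2K-1\le M$ memory states. The bound \eqref{eq:range} is of order $\sqrt{KT}$, as claimed.

\emph{Case $m=2$.} Let $K=\lceil T^{1/(p+3)}\rceil$ and $\iota=2+\log K$. Consider the first $K$ positions of a simple random walk on $\mathbb Z^2$. Its return probability after $2j$ steps is $\big(\binom{2j}{j}4^{-j}\big)^2\le1/(2j)$. So the number $U$ of ordered pairs of times with equal positions satisfies $\E U\le K\iota$. By Cauchy--Schwarz, the walk visits at least $K^2/U$ sites. By Jensen's inequality, the expected number of sites is at least $K/\iota$.

Put $L=1+\lceil\sqrt{2K\iota}\rceil$, and stop the walk when its sup-norm reaches $L-1$. The stopped walk is a martingale on the admissible indices. By Doob's inequality, it is stopped with probability at most $K/(L-1)^2\le1/(2\iota)$. Hence $\E K_{\rm new}\ge K/(2\iota)$.

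Take $\eps=1/(64L^2)\le1/(64K)$. Since $n\le K^{p+2}$, condition \eqref{eq:kl} holds. The bound \eqref{eq:range} is at least of order $T/(K\iota^2)$, that is, of order $T^{(p+2)/(p+3)}/\log^2T$. \hfill$\blacksquare$

\begin{prop}\label{prop:cancel}
For every learner that does not observe the adversary, there are a feasible game with $S=A=|\bar{\mathcal A}|=H=2$ and $m=1$, and a fixed sequence $(\bar\pi_t)$, such that
\[
\E\sum_{t=1}^T\big[b-J_u(\pi_t,\bar\pi_t)\big]_+\ge T/8.
\]
\end{prop}
\begin{proof}
Let $\mathcal S=\bar{\mathcal A}=\{0,1\}$ and $\mathcal A=\{\pm1\}$. Set $r=0$, $u_1=0$, $u_2(s)=s$ and $b=1/2$. A secret action $\sigma^*$ leads to $s_2=1$ with probability $1/2$ whatever the adversary does, so it is feasible. The other action leads to $s_2=\bar a$.

Draw $\sigma^*$ and $\bar a^{(1)},\dots,\bar a^{(T)}$ independently and uniformly, and let $\bar\pi_t$ always play $\bar a^{(t)}$. Whatever the learner does, it observes independent fair bits. Thus $\pi_t$ is independent of $(\sigma^*,\bar a^{(t)})$. The $t$-th summand equals $\frac12\pi_t(-\sigma^*|s_1)\mathbf 1\{\bar a^{(t)}=0\}$, which has mean $1/8$. Some fixed choice of $\sigma^*$ and $(\bar a^{(t)})$ attains at least this average.
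\end{proof}

\end{document}
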